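# A SHORT PROOF OF THE DIMENSION-FREE RATE IN MULTIVARIATE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$ in $R^p$, where the law of $\varepsilon$ is known and $X$ has an unknown density $f$ of Hölder smoothness $m+\alpha$. Tang (1994) showed that for supersmooth errors of order $\beta$ satisfying a tail condition, the minimax squared error for estimating $f(\mathbf x)$ is of order $(\log n)^{-2(m+\alpha)/\beta}$ in every dimension. We give a short, self-contained proof under the same hypotheses. The lower bound comes from multiplying one fixed band-limited density by $1\pm\eta\cos(\boldsymbol\omega'\mathbf x)$ and combining two pointwise inequalities. Tang's lower bounds for the two less smooth classes of errors are also recovered.

## 1 Introduction

Consider the model $Y=X+\varepsilon$, in which $X$ and $\varepsilon$ are independent random vectors in $R^p$ and $\varepsilon$ has a known characteristic function $\phi_\varepsilon$. From $n$ independent observations of $Y$ we wish to estimate the density $f$ of $X$ at a point. Let $R_n$ be the minimax mean squared error over a Hölder class of smoothness $m+\alpha$.

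For $p=1$ the order of $R_n$ was found by Carroll and Hall (1988), Zhang (1990) and Fan (1991). Tang (1994) treated general $p$ for three classes of errors, called A, B and C. The main theorem of that paper (its Theorems 1 and 6) concerns Class A, where $|\phi_\varepsilon(\mathbf t)|$ decays like $\exp(-\|\mathbf t\|^\beta/\gamma)$ in a cone. It says that, under a tail condition on $\varepsilon$,

$$R_n\asymp(\log n)^{-2(m+\alpha)/\beta}\qquad\text{for every }p. \tag{1}$$

The harder half of (1) is the lower bound. One needs two possible densities $g\pm v$ of $Y$ for which $\int v^2/g=O(1/n)$. The usual proofs begin by giving $X$ a heavy-tailed density, so that the denominator $g$ can be bounded from below. They then continue in one of two ways.

Fan (1991), Tang (1994) and Dedecker and Michel (2013) prove a tail estimate for a rescaled perturbation, uniformly in the scale. They split the integral at a radius depending on $n$, apply Parseval's identity inside, and tune the radius. The second way is to express a weighted $L^2$ norm of $v$ through derivatives of its Fourier transform [see, for example, Delaigle and Meister (2008), Butucea and Tsybakov (2008) and Comte and Lacour (2013)]. This is quicker, but it assumes bounds on derivatives of $\phi_\varepsilon$. Such bounds can fail under the hypotheses of (1) (Example 2).

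Our proof needs no lower bound on $g$. We arrange that $g$ does not depend on $n$ and that $|v|\le\delta$, where $\delta$ is the maximum of $|\phi_\varepsilon|$ over a small ball far from the origin. Since $g\pm v\ge0$, we also have $|v|\le g$. Hence

$$\int \frac{v^2}{g}\le\int|v|\le\delta^\theta\int g^{1-\theta},$$

and for small $\theta>0$ the last integral is a finite constant. This removes the heavy-tailed density, the uniform tail estimate, the splitting radius and Parseval's identity from the lower bound, without using any derivative of $\phi_\varepsilon$.

The closest earlier construction is that of Hall and Meister (2007) and Delaigle and Meister (2008). The idea of perturbing by a band-limited density times a cosine is taken from them. They use it for integrated risk in dimension one, add a Cauchy component, and follow the second way above. Our contribution is to drop that component and use the displayed inequality instead. The reduction to two hypotheses is due to Le Cam (1973), and the upper bounds follow the standard bias and variance calculation.

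Section 2 states the conditions and gives examples. Section 3 proves the upper bounds (Theorem 1). Section 4 proves the lower bounds for Classes A, B and C (Theorems 2, 3 and 4). Theorems 1(a) and 2 together give (1).

## 2 Definitions and examples

Bold letters denote vectors in $R^p$, and $\|\cdot\|$ is the Euclidean norm. For integrable $u$ we write $\phi_u(\mathbf t)=\int e^{i\mathbf t'\mathbf x}u(\mathbf x)d\mathbf x$, and $F_\varepsilon$ is the law of $\varepsilon$. The letters $C$ and $d$ denote positive constants that may change from line to line but do not depend on $n$.

Fix an integer $m\ge0$ and numbers $0<\alpha\le1$ and $B>0$. Put $k=m+\alpha$ and

$$[u]=\max_{1\le i\le p}\ \sup_{\mathbf x\ne\mathbf y}\frac{|\partial_i^mu(\mathbf x)-\partial_i^mu(\mathbf y)|}{\|\mathbf x-\mathbf y\|^\alpha}.$$

Let $\mathcal F=\mathcal F_{m,\alpha,B}$ be the set of probability densities $f$ with $[f]\le B$, and let

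$$R_n=\inf_{T}\sup_{f\in\mathcal F}E_f\big(T(Y_1,\dots,Y_n)-f(\mathbf x)\big)^2 .$$

By translation invariance, $R_n$ does not depend on $\mathbf x$.

Let $Q$ be a unit hypercube, with center $\mathbf c$, that does not contain the origin. Thus $\|\mathbf c\|\ge1/2$. Let $\Gamma=\{s\mathbf t:s>0,\ \mathbf t\in Q\}$ be the cone that it spans.

**Definition 1** (Tang, 1994). *Each class is defined by a pair of inequalities. The first is required for all $\mathbf t\in R^p$ of sufficiently large norm, and the second for all $\mathbf t\in\Gamma$ of sufficiently large norm. The constants $\beta,d_0,d_1,\gamma_0,\gamma_1$ are positive, and $k_0,k_1$ are real.*

*Class A:*
$$|\phi_\varepsilon(\mathbf t)|\ge d_0\|\mathbf t\|^{k_0}\exp(-\|\mathbf t\|^\beta/\gamma_0), \tag{A0}$$
$$|\phi_\varepsilon(\mathbf t)|\le d_1\|\mathbf t\|^{k_1}\exp(-\|\mathbf t\|^\beta/\gamma_1). \tag{A1}$$

*Class B, where $\beta>1$:*
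$$|\phi_\varepsilon(\mathbf t)|\ge d_0\|\mathbf t\|^{k_0}\exp(-(\log\|\mathbf t\|)^\beta/\gamma_0), \tag{B0}$$
$$|\phi_\varepsilon(\mathbf t)|\le d_1\|\mathbf t\|^{k_1}\exp(-(\log\|\mathbf t\|)^\beta/\gamma_1). \tag{B1}$$

*Class C:*
$$|\phi_\varepsilon(\mathbf t)|\ge d_0\|\mathbf t\|^{-\beta}, \tag{C0}$$
$$|\phi_\varepsilon(\mathbf t)|\le d_1\|\mathbf t\|^{-\beta}. \tag{C1}$$

For the lower bounds in Classes A and B, Tang also assumes that for some $0<\alpha_0<1$ and $b>p$,

$$P\{\|\varepsilon-\mathbf y\|\le\|\mathbf y\|^{\alpha_0}\}=O(\|\mathbf y\|^{-b})\qquad\text{as }\|\mathbf y\|\to\infty. \tag{T}$$

This is condition (9) of that paper, with $b=a-\alpha_0$.

EXAMPLE 1. A nondegenerate normal law is in Class A with $\beta=2$ and satisfies (T). The multivariate Cauchy law, with $\phi_\varepsilon(\mathbf t)=e^{-\|\mathbf t\|}$, is in Class A with $\beta=1$. Its density is $O(\|\mathbf y\|^{-p-1})$, so (T) holds with $\alpha_0<1/p$ and $b=p+1-p\alpha_0$.

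EXAMPLE 2. Let $p=1$ and $\varepsilon=Z+N$, where $Z$ is standard normal and $N$ is an independent integer-valued variable. Let $P(N=0)=2/3$, and let $P(N=j)$ be proportional to $|j|^{-3/2}$ for $j\ne0$. Then $1/3\le\phi_N\le1$, so $\varepsilon$ is in Class A with $\beta=2$. Condition (T) holds with $\alpha_0=1/4$ and $b=5/4$. However, $\phi_N$ is periodic, and the terms with $1\le|jt|\le2$ show that $1-\phi_N(t)\ge d|t|^{1/2}$ near $0$. Hence $\phi_\varepsilon$ is not differentiable at any multiple of $2\pi$.

## 3 Kernel estimation of the mixing density

Let $K:R^p\to R$ be a continuous kernel such that

1. $\int(1+\|\mathbf u\|^k)|K(\mathbf u)|d\mathbf u<\infty$ and $\int K=1$;
2. $\int u_i^\nu K(\mathbf u)du_i=0$ for $1\le i\le p$ and $1\le\nu\le m$, whatever the other coordinates are;
3. $\phi_K(\mathbf t)=0$ for $\|\mathbf t\|>\rho$.

For example, let $\phi_K(\mathbf t)=\prod_i\chi(t_i)$, where $\chi$ is smooth, real, even, compactly supported and equal to $1$ near $0$. If $\phi_\varepsilon$ has no zeros, the deconvolution kernel estimator [Stefanski and Carroll (1990), Tang (1994)] with bandwidth $h$ is

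$$\hat f_n(\mathbf x)=\frac1n\sum_{j=1}^nW(\mathbf x-Y_j),\qquad W(\mathbf x)=(2\pi)^{-p}\int e^{-i\mathbf t'\mathbf x}\frac{\phi_K(h\mathbf t)}{\phi_\varepsilon(\mathbf t)}d\mathbf t .$$

Write $U_n=\sup_{f\in\mathcal F}E_f(\hat f_n(\mathbf x)-f(\mathbf x))^2$, so that $R_n\le U_n$.

**Theorem 1** *Assume that $\phi_\varepsilon$ has no zeros.*

*(a) Under (A0), the bandwidth $h=\rho(4/\gamma_0)^{1/\beta}(\log n)^{-1/\beta}$ gives $U_n=O((\log n)^{-2k/\beta})$.*

*(b) Under (B0), for any $c>2$, the bandwidth $h=\exp(-(\gamma_0c^{-1}\log n)^{1/\beta})$ gives $U_n=O(\exp(-2k(\gamma_0c^{-1}\log n)^{1/\beta}))$.*

*(c) Under (C0), the bandwidth $h=dn^{-1/(2k+2\beta+p)}$ gives $U_n=O(n^{-2k/(2k+2\beta+p)})$.*

PROOF. For $f\in\mathcal F$, Taylor's formula along the $i$th coordinate vector $\mathbf e_i$ gives

$$\Big|f(\mathbf z+s\mathbf e_i)-f(\mathbf z)-\sum_{\nu=1}^m\partial_i^\nu f(\mathbf z)\frac{s^\nu}{\nu!}\Big|\le B|s|^k. \tag{2}$$

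We first show that $\mathcal F$ is uniformly bounded, by the device in Tsybakov (2009, Section 1.2). Choose a polynomial $L$ with $\int_0^1L=1$ and $\int_0^1s^\nu L(s)ds=0$ for $1\le\nu\le m$. Integrating the expansion (2) against $L$ gives $f(\mathbf z)\le C+C\int_0^1f(\mathbf z+s\mathbf e_i)ds$. Applying this for $i=1,\dots,p$ in turn and using $\int f=1$, we get $f\le C$. The density of $Y$ has the same bound.

For the bias, Fubini's theorem and Fourier inversion give $E\hat f_n(\mathbf x)=\int K(\mathbf u)f(\mathbf x-h\mathbf u)d\mathbf u$. Pass from $\mathbf x$ to $\mathbf x-h\mathbf u$ one coordinate at a time. By (2), the $i$th increment of $f$ is a polynomial in $u_i$ plus a remainder of size at most $B|hu_i|^k$. The polynomial has degree at most $m$ and no constant term, and its coefficients do not involve $u_i$. It is integrable against $K$, because the increment and the remainder are, and its integral is $0$ by condition 2. So the bias is at most $Ch^k$ in absolute value.

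The variance is at most $Cn^{-1}\int W^2$, since the density of $Y$ is bounded. By Parseval's identity,

$$U_n\le Ch^{2k}+\frac{CM^2}{nh^p},\qquad M=\max_{\|\mathbf t\|\le\rho/h}|\phi_\varepsilon(\mathbf t)|^{-1}. \tag{3}$$

Note that $1/\phi_\varepsilon$ is bounded on compact sets. In case (a) we therefore have $M\le Ch^{-|k_0|}n^{1/4}$, and in case (b) we have $M\le n^{1/c+o(1)}$. In both cases $h=n^{-o(1)}$, so the first term of (3) dominates. In case (c) we have $M\le Ch^{-\beta}$, and both terms are $O(h^{2k})$. □

REMARK. Parts (a), (b) and (c) are Theorems 1, 2 and 3 of Tang (1994), with two constants adjusted.

In (a), Tang allows $\phi_K$ to be supported on $[-1,1]^p$ but omits the factor $\rho=\sqrt p$ from the bandwidth. This factor does not affect the rate, but it cannot simply be dropped. Take standard normal errors, $\phi_K>0$ on the open cube, and the uncorrected value $h^2=2/\log n$. Then $W(\mathbf y)\ge W(\mathbf 0)/2=n^{p/4-o(1)}$ for $\|\mathbf y\|\le h/\sqrt p$, so the variance diverges when $p\ge3$.

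In (b), Tang's statement displays the rate with $c=2$, whereas the proof there, like ours, gives every $c>2$.

## 4 Lower bounds on the minimax risk

We take $\mathbf x=\mathbf 0$. Since $R_n$ is nonincreasing, it suffices to prove each bound for large $n$. We use the following form of Le Cam's two-point argument, with the convention $0/0=0$.

**Lemma 1** *Let $f_+,f_-\in\mathcal F$, and write the corresponding densities of $Y$ as $f_\pm*F_\varepsilon=g\pm v$. Put $\Delta=|f_+(\mathbf 0)-f_-(\mathbf 0)|/2$. Then $|v|\le g$ and*

$$R_n\ge\Delta^2\Big(1-\int v^2/g\Big)^{2n}.$$

*In particular, if $\int v^2/g\le C/n$, then $R_n\ge d\Delta^2$ for large $n$.*

PROOF. We have $|v|\le g$ because $g\pm v\ge0$. Since $\sqrt{1-z}\ge1-z$ on $[0,1]$,

$$A:=\int\sqrt{g^2-v^2}\ge1-\int v^2/g\ge0.$$

Let $G_\pm$ be the two joint densities of the sample, so that $\int\sqrt{G_+G_-}=A^n$. For any estimator $T$, the triangle and Cauchy–Schwarz inequalities give

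$$2\Delta A^n\le\sum_\pm\int|T-f_\pm(\mathbf 0)|\sqrt{G_+G_-}\le\sum_\pm\big(E_{f_\pm}(T-f_\pm(\mathbf 0))^2\big)^{1/2}.$$

So one of the two risks is at least $\Delta^2A^{2n}$. □

All three lower bounds use one fixed density $\psi$. Choose $0<r\le1/4$ so small that the ball of radius $r$ has volume $V\le\min\{1,B/(1+2^k)\}$. Take a nonzero, smooth, even, nonnegative function supported in the ball of radius $r/2$ about the origin. Let $\psi$ be the square of its Fourier transform, normalized to have integral $1$. Then $\psi$ is a probability density in the Schwartz class, and

$$\psi(\mathbf 0)>0,\qquad|\phi_\psi|\le1,\qquad\phi_\psi(\mathbf t)=0\ \text{ for }\|\mathbf t\|>r .$$

We begin with Class A. The following is Theorem 6 of Tang (1994).

**Theorem 2** *If (A1) and (T) hold, then $R_n\ge d(\log n)^{-2k/\beta}$.*

PROOF. For $s\ge1$ put $\boldsymbol\omega=s\mathbf c/\|\mathbf c\|$ and

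$$f_\pm(\mathbf x)=\psi(\mathbf x)\big(1\pm s^{-k}\cos\boldsymbol\omega'\mathbf x\big).$$

These functions are nonnegative, and

$$\phi_{f_\pm}(\mathbf t)=\phi_\psi(\mathbf t)\pm\tfrac12s^{-k}\big(\phi_\psi(\mathbf t+\boldsymbol\omega)+\phi_\psi(\mathbf t-\boldsymbol\omega)\big).$$

Setting $\mathbf t=\mathbf 0$ shows that $\int f_\pm=1$. By Fourier inversion and the inequality $|e^{iz}-1|\le2|z|^\alpha$,

$$[f_\pm]\le\frac{2}{(2\pi)^p}\int\|\mathbf t\|^k|\phi_{f_\pm}(\mathbf t)|d\mathbf t\le V+s^{-k}(2s)^kV\le B.$$

Thus $f_\pm\in\mathcal F$, and $\Delta=\psi(\mathbf 0)s^{-k}$.

The densities of $Y$ are $g\pm v$, where $g=\psi*F_\varepsilon$ does not depend on $s$ and

$$v(\mathbf y)=s^{-k}\,\mathrm{Re}\ (2\pi)^{-p}\int e^{-i\mathbf t'\mathbf y}\phi_\psi(\mathbf t-\boldsymbol\omega)\phi_\varepsilon(\mathbf t)d\mathbf t. \tag{4}$$

Hence

$$|v|\le\delta(s):=\max_{\|\mathbf t-\boldsymbol\omega\|\le r}|\phi_\varepsilon(\mathbf t)|.$$

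The function $g$ is bounded. By (T) and the rapid decay of $\psi$,

$$g(\mathbf y)=E\psi(\mathbf y-\varepsilon)\le\|\psi\|_\infty P\{\|\varepsilon-\mathbf y\|\le\|\mathbf y\|^{\alpha_0}\}+\sup_{\|\mathbf z\|>\|\mathbf y\|^{\alpha_0}}\psi(\mathbf z)=O(\|\mathbf y\|^{-b}). \tag{5}$$

Fix $0<\theta<1-p/b$, so that $g^{1-\theta}$ is integrable. Since $|v|\le g$ and $|v|\le\delta(s)$,

$$\int\frac{v^2}{g}\le\int|v|^\theta g^{1-\theta}\le C\delta(s)^\theta. \tag{6}$$

For large $s$ the ball $\|\mathbf t-\boldsymbol\omega\|\le r$ lies in $\Gamma$, so (A1) gives $\delta(s)\le\exp(-s^\beta/(2\gamma_1))$. Take $s=(2\gamma_1\theta^{-1}\log n)^{1/\beta}$. Then $\int v^2/g\le C/n$, and Lemma 1 gives $R_n\ge ds^{-2k}$, as required. □

This completes the proof of (1).

REMARK. The proof shows why the rate does not depend on the dimension. Apart from multiplicative constants, $p$ enters only through the power $\theta$ in (6). Raising $\exp(-s^\beta/(2\gamma_1))$ to a fixed power only rescales $s$.

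REMARK. Condition (T) was used only to make $g^{1-\theta}$ integrable. It can therefore be replaced in Theorem 2 by $E\|\varepsilon\|^q<\infty$ for some $q>0$. Indeed, for $0<\theta<q/(p+q)$, Hölder's inequality gives

$$\int g^{1-\theta}\le\Big(\int(1+\|\mathbf y\|)^qg(\mathbf y)d\mathbf y\Big)^{1-\theta}\Big(\int(1+\|\mathbf y\|)^{-q(1-\theta)/\theta}d\mathbf y\Big)^\theta<\infty .$$

In Class B the value of $\theta$ affects the rate, so we estimate the middle term of (6) more carefully.

**Theorem 3** *If (B1) and (T) hold, then for every $\kappa$ with $0<\gamma_1\kappa<(b-p)/(b-p/2)$,*

$$R_n\ge d\exp\big(-2k(\kappa^{-1}\log n)^{1/\beta}\big).$$

PROOF. Use the same $f_\pm$, and choose $\theta$ with $\gamma_1\kappa<\theta<(b-p)/(b-p/2)$. By (4) and Parseval's identity, $\int v^2\le\delta(s)^2$. Hölder's inequality gives

$$\int\frac{v^2}g\le\int|v|^\theta g^{1-\theta}\le\delta(s)^\theta\Big(\int g^{2(1-\theta)/(2-\theta)}\Big)^{1-\theta/2}.$$

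The upper bound on $\theta$ is equivalent to $2b(1-\theta)/(2-\theta)>p$, so the last integral is finite by (5). Since $\beta>1$ and $\theta/\gamma_1>\kappa$, condition (B1) gives $\delta(s)^\theta\le\exp(-\kappa(\log s)^\beta)$ for large $s$. Take $\log s=(\kappa^{-1}\log n)^{1/\beta}$ and apply Lemma 1. □

REMARK. This contains Theorem 7 of Tang (1994). There $\kappa$ is the constant $\varepsilon_1$ given by

$$\gamma_1\varepsilon_1=\min\{1-r_0\xi,\ (b-r_0-p/2)\xi\}$$

for certain parameters $r_0>p/2$ and $\xi>0$. This is less than $\min\{1-p\xi/2,\ (b-p)\xi\}$, whose maximum over $\xi$ is $(b-p)/(b-p/2)$.

In Class C we cannot afford to lose a power of $\delta$. Here we follow the localized construction of Fan (1991) and Tang (1994), arranged so that the integral need not be split. The hypothesis below is conditions (13) and (14) of Tang's Theorem 8, where $Q=[1,2]^p$.

**Theorem 4** *Suppose that, as $h\to0$, the function $\mathbf t\mapsto\phi_\varepsilon(\mathbf t/h)$ and its partial derivatives of order at most $2p$ are $O(h^\beta)$ uniformly on $Q$. Then $R_n\ge dn^{-2k/(2k+2\beta+p)}$.*

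PROOF. Let $w$ be the density proportional to $(\lambda^2+\|\mathbf x\|^2)^{-p}$. By scaling, $[w]$ is a constant times $\lambda^{-p-k}$, so we may fix $\lambda\ge1$ with $[w]\le B/2$. The function $H(\mathbf x)=\psi(\mathbf x)\cos\mathbf c'\mathbf x$ is in the Schwartz class, and $\int H=0$ because $\|\mathbf c\|>r$. Fix $\tau>0$ with $\tau|H|\le w$ and $\tau[H]\le B/2$. For $0<h\le1$ put

$$f_\pm(\mathbf x)=w(\mathbf x)\pm\tau h^kH(\mathbf x/h).$$

Since $w(\mathbf x/h)\le w(\mathbf x)$ and $[h^kH(\cdot/h)]=[H]$, we have $f_\pm\in\mathcal F$. Also $\Delta=\tau\psi(\mathbf 0)h^k$.

Now $g=w*F_\varepsilon\ge dw$, because $\lambda^2+\|\mathbf y-\mathbf z\|^2\le2(\lambda^2+\|\mathbf y\|^2)(1+\|\mathbf z\|^2)$. As in (4),

$$v(h\mathbf y)=\tau h^k\,\mathrm{Re}\ (2\pi)^{-p}\int e^{-i\mathbf t'\mathbf y}\phi_\psi(\mathbf t-\mathbf c)\phi_\varepsilon(\mathbf t/h)d\mathbf t .$$

The smooth factor $\phi_\psi(\mathbf t-\mathbf c)$ is supported in the interior of $Q$. Integrating by parts with the operator $(1-\sum_i\partial^2/\partial t_i^2)^p$ gives $(1+\|\mathbf y\|^2)^p|v(h\mathbf y)|\le Ch^{k+\beta}$ for small $h$. That is, $|v(\mathbf y)|\le Ch^{k+\beta}w(\mathbf y/h)$. Therefore

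$$\int\frac{v^2}g\le Ch^{2k+2\beta}\int\frac{w(\mathbf y/h)^2}{w(\mathbf y)}d\mathbf y\le Ch^{2k+2\beta}\int w(\mathbf y/h)d\mathbf y=Ch^{2k+2\beta+p}.$$

Take $h=n^{-1/(2k+2\beta+p)}$ and apply Lemma 1. □
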